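\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\rl}{\underline{r}}
\newcommand{\rF}{\overline{r}_F}
\newcommand{\rR}{\overline{r}_R}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{Proof of #1:}}\ }

\begin{document}
\title{Singling out fake posts at every equilibrium: participation games with monotone responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the participation game of Agarwal and Kavitha, an online social network (OSN) uses a reward and a warning to achieve actuality identification (AI): at least a fraction $\theta$ of the honest participants flag a fake post, and at most a fraction $\delta$ flag a real one. Their design, for polynomial user responses, has one Nash equilibrium (NE) that achieves AI and may have a second one that fails.

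We treat general monotone responses under which fake posts are flagged more often than real ones and a zero warning reassures the reader. Users are assumed to strictly prefer participating to abstaining. We determine exactly which targets can be achieved at some NE, and with which rewards. We also determine which targets can be achieved at every NE, and for these we design a game with a unique NE. When $\delta$ exceeds the innate false-alarm rate, we prove two further results. The design succeeds at every NE of a large finite population that tags in random order. For responses with a concave operating characteristic, including all polynomial ones, it approaches the least reward that makes every NE succeed, under mild non-degeneracy conditions.
\end{abstract}

\section{Introduction}
Fake posts are often written to resemble genuine ones, which limits what can be detected from their content \cite{sharma}. OSNs therefore ask their users to flag suspicious posts. Such crowd signals can direct the work of fact checkers \cite{kim,tsch}. They can also be fed back to later readers as a warning, an idea introduced by Kapsikar et al.\ \cite{kapsikar}. Warnings that withstand abstaining, inattentive and adversarial users are designed in \cite{robust}, for given proportions of these behaviours. The effect of platform tags on content providers is studied in \cite{yang}.

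Reading a warning takes effort, so the proportion of users who read it depends on their incentives. Agarwal and Kavitha \cite{AK} (see also \cite{thesis}) modelled this by a mean-field participation game, and theirs is the work closest to ours. Their Theorem~1 provides a reward under which one NE achieves AI, assuming that a suitable warning is available. Their Theorem~2 constructs such a warning for polynomial responses, under conditions on the parameters. The resulting game can have a second NE at which fake posts are missed. We will see that this always happens when fake posts are frequent enough.

We keep the game and the reward scheme of \cite{AK}. Let $\alpha_F>\alpha_R$ be the probabilities that an unaided user flags a fake and a real post. Under assumptions \textbf{(R)} and \textbf{(P)} below, which require a monotone response and a strict preference for participation, we strengthen these theorems in four ways.

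(i) We find necessary and sufficient conditions on $\theta$, $\delta$ and the reward for \emph{some} NE to achieve AI (Theorem~\ref{thm_AI}). The warning is constructed for every such response, and targets with $\delta<\alpha_R$ are included.

(ii) AI can be achieved at \emph{every} NE if and only if $\delta\ge\alpha_R$ and $\theta$ is below the supremum of the response to a fake post. The NE can then be made unique (Theorem~\ref{thm_full}). This is our main result. For polynomial responses it covers every $\theta<1$, however small $\alpha_F-\alpha_R$ is.

(iii) For $\delta>\alpha_R$, we bound from below the reward needed in (ii), over all non-degenerate continuous warnings. Our design matches this bound when the operating characteristic of the users is concave (Theorem~\ref{thm_cost}). For polynomial responses the value has a closed form (Corollary~\ref{cor_poly}).

(iv) For $\delta>\alpha_R$ and a random tagging order, every pure or mixed NE of the game with $n$ users succeeds with probability $1-e^{-\Omega(n)}$ (Theorem~\ref{thm_finite}).

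The extra cost of making a good equilibrium unique is a familiar theme in contract theory \cite{winter,halac}. In those works the success probability is a given function of the efforts. Here it is determined by a tagging process that the OSN also designs.

\section{System Description}
The model in this section and the next is that of \cite{AK}. A post has actuality $u\in\{F,R\}$ (fake or real), and is fake with probability (w.p.) $p$. A fraction $\mu_a$ of the users are adversarial and tag every post as real. The remaining fraction $m:=1-\mu_a$ are called honest. An honest user who relies on its innate capacity tags a $u$-post as fake w.p.\ $\alpha_u$. If it first reads a warning of level $t\ge0$, it does so w.p.\ $r_u(t):=r(\alpha_u,t)$, where $r$ is the response function. A \underline{warning mechanism} is a continuous map $\omega:[0,1]\to[0,\infty)$. The OSN displays $\omega(\beta)$ when the fraction of fake tags so far is $\beta$.

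We assume the following about the response.

\smallskip
\noindent\textbf{(R)} The maps $r_R,r_F:[0,\infty)\to[0,1]$ are continuous and non-decreasing, and $r_R$ is strictly increasing while it is below $1$. Further, $r_F\ge r_R$, with strict inequality wherever $0<r_R<1$, and $r_R(0)<\alpha_R$.
\smallskip

The last condition says that a zero warning reassures the reader of a real post. Put $\rl:=r_R(0)$ and $\overline r_u:=\sup_t r_u(t)$. Define the \underline{operating characteristic} of the users by
\[
\phi(s):=\begin{cases}r_F(r_R^{-1}(s)),&\rl\le s<\rR,\\ \rF,&s\ge\rR.\end{cases}
\]
By \textbf{(R)}, $\phi$ is continuous and non-decreasing, $r_F=\phi\circ r_R$, and
\begin{equation}\label{eq_phi}
\phi(s)>s\quad\mbox{for }\rl<s<\rF.
\end{equation}

\subsection{Objectives of the OSN}
The tagging of a fake post is a success if at least a fraction $\theta$ of the honest participants tag it as fake. The tagging of a real post is a success if at most a fraction $\delta$ of them do so. The OSN wants success in both cases, whichever equilibrium the users reach, and at a small reward. It knows the model parameters, but not the actuality of the post or the identities of the adversaries.

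\section{Participation game}
An honest user may abstain (action $0$), tag without the warning (action $1$), or tag after reading the warning (action $2$). Let $\bmu=(\mu_0,\mu_1,\mu_2)$ be the corresponding fractions of all users, so that $\mu_0+\mu_1+\mu_2=m$. On success, the OSN distributes a reward of $R>0$ per user among the participants, and a reader of the warning receives $\gamma>1$ shares instead of one. The utilities are
\begin{equation}\label{eq_util}
\begin{aligned}
U(0,\bmu)&=Q_{np},\\
U(1,\bmu)&=Q_p+\frac{R\,P_{\bmu}}{\mu_1+\mu_a+\gamma\mu_2},\\
U(2,\bmu)&=Q_p-C_e+\frac{\gamma R\,P_{\bmu}}{\mu_1+\mu_a+\gamma\mu_2}.
\end{aligned}
\end{equation}
Here $Q_p$ and $Q_{np}$ are the utilities of participating and abstaining, $C_e$ is the cost of reading, and $P_{\bmu}$ is the probability of success. No reward is paid if $\mu_0=m$.

In the mean-field game (MFG), the types of successive taggers are drawn independently, in proportion to $\mu_1,\mu_2,\mu_a$. Let $\beta_{u,k}$ be the fraction of fake tags among the first $k$, with $\beta_{u,0}:=0$. With $\eta_a:=\mu_a/(1-\mu_0)$, define
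\begin{align*}
\pi_F&:=\liminf_{k\to\infty}\Pr\big(\beta_{F,k}\ge\theta(1-\eta_a)\big),\\
\pi_R&:=\liminf_{k\to\infty}\Pr\big(\beta_{R,k}\le\delta(1-\eta_a)\big),
\end{align*}
and $P_{\bmu}:=p\pi_F+(1-p)\pi_R$. This game is denoted by $\G(R,\gamma,\omega)$. A profile $\bmu$ is an NE if every action in its support maximises $U(\cdot,\bmu)$.

\begin{definition}
An NE $\bmu$ with $P_{\bmu}=1$ is an \underline{AI-NE}. A game is an \underline{AI game} if it has an AI-NE. It is \underline{fully AI} if, in addition, every NE is an AI-NE.
\end{definition}

Throughout, we assume \textbf{(R)} and the following.\footnote{The cases $Q_p=Q_{np}$ and $\theta=1$ are formally allowed in \cite{AK}. In the first, universal abstention is an NE of every game. In the second, the range for $\epsilon_1$ in \cite[Algorithm~1]{AK} is empty.}

\smallskip
\noindent\textbf{(P)} $0<\alpha_R<\alpha_F<\theta<1$, $0<\delta<\theta$, $p\in(0,1)$, $\mu_a\in[0,1)$, $C_e>0$ and $Q_p>Q_{np}$.
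\smallskip

Action $0$ is strictly dominated, so it suffices to consider the profiles $(0,m(1-y),my)$. We identify such a profile with $y\in[0,1]$, the share of honest users who read the warning, and write $P(y)$ for its success probability. Define
\[
\rho:=\frac{R}{mC_e},\qquad \kappa:=\frac1{m(\gamma-1)}.
\]
Choosing $(R,\gamma)$ is the same as choosing $\rho,\kappa>0$. By \eqref{eq_util}, $U(2,y)-U(1,y)=C_e\Gamma(y)/(y+\kappa)$, where
\begin{equation}\label{eq_gain}
\Gamma(y):=\rho P(y)-y-\kappa.
\end{equation}
Thus $y\in(0,1)$ is an NE if and only if $\Gamma(y)=0$. For $y=0$ and $y=1$, the conditions are $\Gamma(0)\le0$ and $\Gamma(1)\ge0$.

\section{MFG: Analysis and Design}
We first give a criterion for success, and then use it both to design games and to rule them out. All proofs are in the Appendix.

\subsection{Tagging dynamics}
At profile $y$, the next tag is fake with conditional probability $f_u(\beta_{u,k})$, where
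\[
f_u(\beta):=m\big[(1-y)\alpha_u+y\,r_u(\omega(\beta))\big].
\]
This is a generalised urn process with urn function $f_u$. The next lemma is a variant of classical facts about such processes \cite{HLS}; we prove it in the form that we need.

\begin{lemma}\label{lem_urn}
Let $(\beta_k)$ have a continuous urn function $f:[0,1]\to[0,1]$, with $\beta_0=0$, and let $x\in(0,1)$.

\noindent(a) If $f(\beta)>\beta$ on $[0,x]$, then $\Pr(\beta_k\le x)\to0$. If $f(\beta)<\beta$ on $[x,1]$, then $\Pr(\beta_k\ge x)\to0$. In both cases the decay is exponential in $k$.

\noindent(b) If $f(0)>0$, $f(1)>0$ and $f(x)>x$, then $\Pr(\beta_k>x\mbox{ for all }k\ge1)>0$. \eop
\end{lemma}

Rescale by $z:=\beta/m\in[0,1/m]$ and put $s(z):=r_R(\omega(mz))$. Then $f_u(\beta)-\beta=mG_u(z;y)$, with
\begin{equation}\label{eq_drift}
\begin{aligned}
G_R(z;y)&:=(1-y)\alpha_R+y\,s(z)-z,\\
G_F(z;y)&:=(1-y)\alpha_F+y\,\phi(s(z))-z.
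\end{aligned}
\end{equation}
Call $y$ \underline{safe} if $G_F(\cdot\,;y)>0$ on $[0,\theta]$ and $G_R(\cdot\,;y)<0$ on $[\delta,1/m]$. By Lemma~\ref{lem_urn}(a), $P(y)=1$ at every safe $y$. Since $G_u$ is continuous, and affine in $y$, \emph{the safe profiles form a relatively open interval of $[0,1]$}. We do not need the dynamics to have a unique attractor.

\subsection{Design of AI games}
For $\theta<\rF$ and $\delta>\rl$, define
\begin{equation}\label{eq_ystar}
y^*:=\max\left\{\frac{\theta-\alpha_F}{\rF-\alpha_F},\ \frac{\alpha_R-\delta}{\alpha_R-\rl}\right\}\in(0,1).
\end{equation}
For $v\in(0,1]$, let
\[
\ell_v(z):=\alpha_R+\frac{z-\alpha_R}{v}.
\]
At profile $v$, the response $s=\ell_v$ would make the drift of a real post vanish identically. By \eqref{eq_phi}, the same warning would push a fake post upwards. We therefore aim slightly below $\ell_v$. For $v\in(y^*,1]$, take
\begin{equation}\label{eq_warning}
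\begin{aligned}
s(z)&=\min\big\{\max\{\ell_v(z)-\epsilon,\ \lambda\},\ \rR-\epsilon\big\},\\
\omega(\beta)&=r_R^{-1}\big(s(\beta/m)\big),
\end{aligned}
\end{equation}
where $0<\epsilon<\rR-\lambda$, and $\lambda$ satisfies
\begin{equation}\label{eq_lambda}
\rl<\lambda<\min\{\alpha_R,\rR\},\quad (1-v)\alpha_R+v\lambda<\delta.
\end{equation}
Such a $\lambda$ exists because $v>y^*$. This warning is continuous, positive and non-decreasing. It extends the idea behind the warning in \cite{AK}, which inverts a polynomial response so as to make $s$ proportional to $z$ until it saturates.

\begin{lemma}\label{lem_safe}
Let $\theta<\rF$, $\delta>\rl$ and $v\in(y^*,1]$, and fix $\lambda$ as in \eqref{eq_lambda}. Under \eqref{eq_warning}, $v$ is safe for all small enough $\epsilon>0$. \eop
\end{lemma}

\begin{thm}\label{thm_AI}
Given $R>0$, there exist $\gamma$ and $\omega$ for which $\G(R,\gamma,\omega)$ is an AI game if and only if
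\[
\theta<\rF,\qquad \delta>\rl\qquad\mbox{and}\qquad R>mC_e\,y^*.
\]
When these hold, $\omega$ can be taken as in \eqref{eq_warning}. \eop
\end{thm}

Thus feasibility depends only on the range of the response. It is remarked in \cite{AK} that the reward can be made arbitrarily small by lowering the share of readers. Theorem~\ref{thm_AI} shows that, for a fixed target, this stops at $mC_ey^*$.

\subsection{Design of fully AI games}
Suppose that the users expect success only on real posts. By \eqref{eq_gain}, a share of about $(1-p)\rho$ of them will read the warning. If fake posts are missed at this share, then the expectation is confirmed and we have a failing NE. The warning must therefore work near both of the shares
\[
v_0(\rho):=\min\{1,(1-p)\rho\},\qquad v_1(\rho):=\min\{1,\rho\}.
\]
For $z\ge\alpha_F$, define
\[
H_\rho(z):=(1-v_0)\alpha_F+v_0\,\phi\big(\ell_{v_1}(z)\big)-z.
\]
This is the drift of a fake post at the smaller share, under a warning tuned to the larger one. Our design requires
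\begin{equation}\label{eq_cond}
H_\rho(z)>0\quad\mbox{for all }z\in[\alpha_F,\theta].
\end{equation}

\begin{algorithm}[t]
\caption{Design of a fully AI game}\label{alg}
\textbf{Input:} $\rho>0$ satisfying \eqref{eq_cond}.

(i) Take $\omega$ as in \eqref{eq_warning}--\eqref{eq_lambda} with $v=v_1$, and with $\epsilon$ small enough that $v_0$ and $v_1$ are safe.

(ii) Choose $\sigma\in(0,v_0)$ such that every point of $I:=[v_0-\sigma,\ \min\{1,v_1+\sigma\}]$ is safe.

(iii) Set $\kappa\gets\sigma/(4+4\rho)$, $\gamma\gets1+1/(m\kappa)$ and $R\gets mC_e\rho$.
\end{algorithm}

\begin{thm}\label{thm_full}
A fully AI game exists if and only if $\theta<\rF$ and $\delta\ge\alpha_R$. In that case, every $\rho\ge1/(1-p)$ satisfies \eqref{eq_cond}. Moreover, Algorithm~\ref{alg} can be carried out for every $\rho$ satisfying \eqref{eq_cond}, and in the resulting game:

\noindent(a) $y^\circ:=\min\{1,\rho-\kappa\}$ is the unique NE, and it is an AI-NE;

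\noindent(b) $U(2,y)>U(1,y)$ for all $y<y^\circ$, and $U(2,y)<U(1,y)$ for all $y>y^\circ$. \eop
\end{thm}

The existence conditions involve neither $p$ nor $\mu_a$, and they ask for no minimum gap between $\alpha_F$ and $\alpha_R$. By (b), participants who switch to a better action always move the profile in the direction of $y^\circ$. Theorems~\ref{thm_AI} and~\ref{thm_full} also explain the role of $\alpha_R$: a false-alarm target $\delta\in(\rl,\alpha_R)$ can be met at some NE, but never at all of them.

\subsection{Least reward of a fully AI game}
For the lower bound we exclude two degeneracies.

\smallskip
\noindent\textbf{(N)} If $r_R(0)=0$, then $r_F(0)=0$. Only warning mechanisms with $\omega(1)>0$ are considered.
\smallskip

The second part asks that a post with only fake tags carry some warning. It holds for \eqref{eq_warning} and for the warning in \cite{AK}. The warning need not be monotone. Let $R^*$ be the infimum of $R$ over all fully AI games with such warnings, and define
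\begin{align*}
\rho^-&:=\inf\{\rho>0: H_\rho(z)>0\mbox{ for some }z\in[\theta,1]\},\\
\rho^+&:=\inf\{\rho>0: \rho\mbox{ satisfies \eqref{eq_cond}}\}.
\end{align*}

\begin{thm}\label{thm_cost}
Assume \textbf{(N)}, $\theta<\rF$ and $\delta>\alpha_R$.

\noindent(a) Every fully AI game has $\rho-\kappa\ge\rho^-$, and
\[
\frac{y^*}{1-p}\le\rho^-\le\frac{R^*}{mC_e}\le\rho^+\le\frac1{1-p}.
\]
\noindent(b) If $\phi$ is concave, then $\rho^-=\rho^+$, and
\[
R^*=mC_e\,\inf\{\rho>0:H_\rho(\theta)>0\}.
\]
In this case Algorithm~\ref{alg} gives games with a unique NE and with rewards arbitrarily close to $R^*$. \eop
\end{thm}

Compared with Theorem~\ref{thm_AI}, removing the failing equilibria multiplies the required reward by at least $1/(1-p)$. Part (b) applies, for example, to users who multiply their odds of flagging by the warning level, so that $r(\alpha,t)=\alpha t/(1-\alpha+\alpha t)$. Then $\phi(s)=Ls/(1-s+Ls)$ on $[0,1]$, where $L>1$ is the odds ratio of $\alpha_F$ to $\alpha_R$. It also applies to the responses considered next.

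\section{Polynomial response functions}
Consider the responses of \cite[Theorem~2]{AK},
\begin{equation}\label{eq_poly}
r(\alpha,t)=\min\{c\,\alpha^at^b,1\},\qquad a,b,c>0.
\end{equation}
They satisfy \textbf{(R)} and the first part of \textbf{(N)}, with $\rl=0$ and $\rR=\rF=1$. Here $\phi(s)=\min\{Ds,1\}$, where $D:=(\alpha_F/\alpha_R)^a>1$. Define
\begin{align*}
A&:=D(\theta-\alpha_R), & B&:=D\alpha_R-\alpha_F,\\
T&:=\frac{\theta-\alpha_F}{1-p}, & \rho_0&:=\frac{T}{1-\alpha_F}.
\end{align*}
Let $\rho_1:=T/(A+B)$. Let $\rho_2:=(T-A)/B$ if $B>0$, and $\rho_2:=\infty$ otherwise.

\begin{cor}\label{cor_poly}
Under \eqref{eq_poly}, an AI game exists for all parameters in \textbf{(P)}. An AI game with a unique NE exists if and only if $\delta\ge\alpha_R$. For $\delta>\alpha_R$,
\[
\frac{R^*}{mC_e}=\begin{cases}\rho_0,&\mbox{if }A+B\rho_0>T,\\ \max\{\rho_0,\min\{\rho_1,\rho_2\}\},&\mbox{otherwise.}\end{cases}
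\]
\end{cor}

We now compare with \cite{AK}, where $\delta>\alpha_R$. The reward prescribed there is $R=C_e(m-\eta+1/(\gamma-1))$ with $\eta\in(0,m)$, so $\rho-\kappa<1$. By Theorem~\ref{thm_cost}(a), \emph{every} game provided by \cite[Theorem~2]{AK} has a failing NE as soon as
\begin{equation}\label{eq_fail}
p\ge1-y^*=\frac{1-\theta}{1-\alpha_F}.
\end{equation}

For example, take $\alpha_R=0.27$, $\alpha_F=0.3$, $a=2$, $\theta=0.75$ and $\delta=0.28$, and measure rewards in units of $mC_e$. The threshold for an AI game is $9/14\approx0.643$. For $p=0.2$, the infimum for a fully AI game is $\rho_0\approx0.804$. For $p=0.4$, where \eqref{eq_fail} holds, it is $\rho_1\approx1.198$, while $\rho_0\approx1.071$. So the cost of uniqueness can exceed the factor $1/(1-p)$. The reason is that a warning strong enough for few readers raises false alarms when there are many.

\section{Finitely many users}
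Consider now $n$ users, of whom $N=mn$ are honest, where $N$ is an integer. Each participant tags once, in a uniformly random order. The utilities are those in \eqref{eq_util}, with $P_{\bmu}$ replaced by the exact probability of success after the last tag. A deviating user therefore changes both the shares and the probability of success.

\begin{thm}\label{thm_finite}
Let $\theta<\rF$ and $\delta>\alpha_R$, and fix a design given by Algorithm~\ref{alg}. There exist $\nu>0$ and $n_0$ such that the following holds for $n\ge n_0$. The game has a pure NE. At every NE, pure or mixed, all honest users participate, and for each $u\in\{F,R\}$ the tagging of a $u$-post succeeds w.p.\ at least $1-e^{-\nu n}$. \eop
\end{thm}

The constants depend on the model and on the design. In particular, $n_0$ may be large if $\alpha_F-\alpha_R$ is small or $R$ is close to $R^*$.

\section{Conclusion}
Under \textbf{(R)} and \textbf{(P)}, we have characterised the targets that the participation game can achieve at some NE, and those that it can achieve at every NE. One family of warnings serves both purposes. Within the reward scheme of \cite{AK}, and for $\delta>\alpha_R$ under \textbf{(N)}, this family also approaches the least reward of a fully AI game when the operating characteristic is concave. Without concavity we have only the bounds of Theorem~\ref{thm_cost}(a), and the exact value remains open.

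\begin{thebibliography}{99}
\bibitem{sharma} K. Sharma et al., ``Combating fake news: A survey on identification and mitigation techniques,'' \emph{ACM Trans. Intell. Syst. Technol.}, vol.~10, no.~3, 2019.
\bibitem{kim} J. Kim, B. Tabibian, A. Oh, B. Sch\"olkopf and M. Gomez-Rodriguez, ``Leveraging the crowd to detect and reduce the spread of fake news and misinformation,'' arXiv:1711.09918, 2017.
\bibitem{tsch} S. Tschiatschek et al., ``Fake news detection in social networks via crowd signals,'' \emph{Companion Proc. Web Conference}, 2018.
\bibitem{kapsikar} S. Kapsikar et al., ``Controlling fake news by collective tagging: A branching process analysis,'' \emph{IEEE Control Syst. Lett.}, vol.~5, no.~6, pp.~2108--2113, 2020.
\bibitem{robust} K. Agarwal and V. Kavitha, ``Robust fake-post detection against real-coloring adversaries,'' arXiv:2309.11530, 2023.
\bibitem{yang} Y.-T. Yang, T. Li and Q. Zhu, ``Transparent tagging for strategic social nudges on user-generated misinformation,'' arXiv:2411.00825, 2024.
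\bibitem{AK} K. Agarwal and V. Kavitha, ``Single-out fake posts: participation game and its design,'' arXiv:2303.08484, 2023.
\bibitem{thesis} K. Agarwal, ``Limiting behaviour of branching processes and online social networks,'' arXiv:2406.08594, 2024.
\bibitem{winter} E. Winter, ``Incentives and discrimination,'' \emph{Amer. Econ. Rev.}, vol.~94, no.~3, pp.~764--773, 2004.
\bibitem{halac} M. Halac, E. Lipnowski and D. Rappoport, ``Rank uncertainty in organizations,'' \emph{Amer. Econ. Rev.}, vol.~111, no.~3, pp.~757--786, 2021.
\bibitem{HLS} B. M. Hill, D. Lane and W. Sudderth, ``A strong law for some generalized urn processes,'' \emph{Ann. Probab.}, vol.~8, no.~2, pp.~214--226, 1980.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{azuma} K. Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, pp.~357--367, 1967.
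\end{thebibliography}

\section{Appendix}
We use two standard inequalities \cite{hoeffding,azuma}. \emph{Azuma's inequality:} a martingale with $M_0=0$ and increments in $[-1,1]$ satisfies $\Pr(\max_{j\le k}|M_j|\ge t)\le2e^{-t^2/(2k)}$. \emph{Hoeffding's inequality:} the average of $k$ variables in $[0,1]$, either independent or sampled without replacement, deviates from its mean by at least $t$ w.p.\ at most $2e^{-2kt^2}$.

For a sequence of tags and a function $f$, write
\[
E_j:=j\beta_j-\sum_{i=0}^{j-1}f(\beta_i).
\]
For the urn process with urn function $f$, this is a martingale with increments in $[-1,1]$.

\pf{Lemma \ref{lem_urn}}
(a) In the first case, continuity and compactness give $h>0$ such that $x+h\le1$ and $f(\beta)\ge\beta+h$ on $[0,x+h]$. Lemma~\ref{lem_path} below and Azuma's inequality then give $\Pr(\beta_k\le x)\le2e^{-\tau^2k/2}$ for $k\ge k_0$. The second case is symmetric.

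(b) Choose $h>0$ such that $x+2h<1$ and $f\ge x+h$ on $[x,x+2h]$. Let $K\ge1/h$ be an integer. Condition on the first $K$ tags being fake, an event of probability $f(0)f(1)^{K-1}>0$.

Suppose that $l>K$ is the first positive time with $\beta_l\le x$. Let $j\in[K,l)$ be the last earlier time with $\beta_j\ge x+h$. Steps after time $K$ have size at most $h$, so $\beta_i\in[x,x+2h]$ for $j\le i<l$. Therefore
\[
E_l-E_j\le xl-(x+h)j-(x+h)(l-j)=-hl.
\]
By Azuma's inequality and a union bound over $(j,l)$, this has conditional probability at most $\sum_{l>K}2l\,e^{-h^2l/2}$. The sum is below $1$ for large $K$. \eop

\begin{lemma}\label{lem_path}
For each $h\in(0,1)$ there exist $\tau\in(0,1)$ and $k_0$ with the following property. Let $f:[0,1]\to[0,1]$, $x\in(0,1)$ and $k\ge k_0$, and take any sequence of tags with $\max_{j\le k}|E_j|\le\tau k$.

\noindent(i) If $x+h\le1$ and $f(\beta)\ge\beta+h$ on $[0,x+h]$, then $\beta_k>x$.

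\noindent(ii) If $x\ge h$ and $f(\beta)\le\beta-h$ on $[x-h,1]$, then $\beta_k<x$.
\end{lemma}
\begin{proof}
Put $q:=e^{-2/h}$ and $\tau:=qh/4$. Let $\bar f_j:=j^{-1}\sum_{i<j}f(\beta_i)\in[0,1]$. For $qk\le j\le k$ we have $|\beta_j-\bar f_j|\le h/4$. In case (i), if such a $j$ has $\bar f_j\le x+3h/4$, then $\beta_j\le x+h$, and so
\[
\bar f_{j+1}-\bar f_j=\frac{f(\beta_j)-\bar f_j}{j+1}\ge\frac{3h}{4(j+1)}.
\]
The sum of the right side over $qk\le j<k$ tends to $3/2$ as $k\to\infty$. Hence, for large $k$, some $j\in[qk,k]$ has $\bar f_j>x+3h/4$. From then on, $\bar f$ can decrease only from above this level, and by at most $1/(qk)$ in one step. Thus $\bar f_k\ge x+3h/4-1/(qk)$, and $\beta_k\ge x+h/2-1/(qk)>x$ for large $k$. The value of $\beta_0$ was not used, so (ii) follows by exchanging the two tags.
\end{proof}

\pf{Lemma \ref{lem_safe}}
We have $(1-v)\alpha_R+v\ell_v(z)=z$ and $s\le\max\{\ell_v-\epsilon,\lambda\}$. So, for $z\ge\delta$, \eqref{eq_lambda} gives
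\[
G_R(z;v)\le\max\{-v\epsilon,\ (1-v)\alpha_R+v\lambda-z\}<0.
\]
As $\epsilon\to0$, $s$ converges uniformly to $s_0:=\min\{\max\{\ell_v,\lambda\},\rR\}$. Hence $G_F$ converges uniformly to the continuous function
\[
G_F^0(z;y):=(1-y)\alpha_F+y\phi(s_0(z))-z.
\]
It suffices to show that $G_F^0(z;v)>0$ for each $z\in[0,\theta]$.

$\bullet$ If $\ell_v(z)\ge\rR$, then $G_F^0(z;v)=(1-v)\alpha_F+v\rF-z$. This exceeds $\theta-z$, because $v>y^*$.

$\bullet$ Otherwise $s_0(z)\in[\lambda,\rR)$, and \eqref{eq_phi} gives $\phi(s_0(z))>s_0(z)\ge\ell_v(z)$. So $G_F^0(z;v)>(1-v)\alpha_R+v\ell_v(z)-z=0$. \eop

\pf{Theorem \ref{thm_AI}}
Let $y$ be an AI-NE. Suppose that $(1-y)\alpha_F+y\rF\le\theta$. Then $f_F\le m\theta$, so $k\beta_{F,k}$ is stochastically dominated by a binomial variable with parameters $k$ and $m\theta\in(0,1)$. The central limit theorem gives $\pi_F\le1/2$, a contradiction. In the same way, $f_R\ge m\delta$ would give $\pi_R\le1/2$. Therefore
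\[
(1-y)\alpha_F+y\rF>\theta,\qquad (1-y)\alpha_R+y\rl<\delta.
\]
Since $\alpha_F<\theta$ and $\rl<\alpha_R$, these imply $\theta<\rF$, $\delta>\rl$ and $y>y^*$. As $y>0$ is an NE, $\Gamma(y)\ge0$. Hence $\rho\ge y+\kappa>y^*$.

Conversely, let the three conditions hold. Apply Lemma~\ref{lem_safe} with $v=\min\{1,\rho\}>y^*$. The safe set is relatively open, so $y:=\min\{1,\rho-\kappa\}$ is positive and safe for small $\kappa>0$. Then $P(y)=1$, and $y$ is an NE by \eqref{eq_gain}. \eop

\pf{Theorem \ref{thm_full}}
The proof has three steps.

\emph{Step 1: necessity.} Theorem~\ref{thm_AI} gives $\theta<\rF$. At $y=0$ the tags are independent with mean $m\alpha_u$, whatever the warning. By the law of large numbers and the central limit theorem,
\begin{equation}\label{eq_P0}
P(0)=\begin{cases}0,&\delta<\alpha_R,\\ (1-p)/2,&\delta=\alpha_R,\\ 1-p,&\delta>\alpha_R.\end{cases}
\end{equation}
If $\delta<\alpha_R$, then $\Gamma(0)<0$, so $y=0$ is an NE that is not AI.

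\emph{Step 2: the algorithm is feasible.} Let $\theta<\rF$ and $\delta\ge\alpha_R$. If $\rho\ge1/(1-p)$, then $v_0=v_1=1$ and $H_\rho(z)=\phi(z)-z$. So \eqref{eq_cond} holds by \eqref{eq_phi}.

Now take any $\rho$ satisfying \eqref{eq_cond}. From $H_\rho(\theta)>0$ and $\phi\le\rF$ we get
\[
v_1\ge v_0>\frac{\theta-\alpha_F}{\rF-\alpha_F}=y^*.
\]
By Lemma~\ref{lem_safe}, $v_1$ is safe for small $\epsilon$. For any warning and any $0<y\le v\le1$, \eqref{eq_drift} gives
\begin{equation}\label{eq_affine}
G_u(z;y)=\frac yv\,G_u(z;v)+\Big(1-\frac yv\Big)(\alpha_u-z).
\end{equation}
Take $v=v_1$. For every $y\in(0,v_1]$, it follows that $G_R(\cdot\,;y)<0$ on $[\delta,1/m]$ and $G_F(\cdot\,;y)>0$ on $[0,\alpha_F]$. In particular, by Lemma~\ref{lem_urn}(a),
\begin{equation}\label{eq_floor}
P(y)\ge1-p\quad\mbox{for }0<y\le v_1.
\end{equation}
On $[\alpha_F,\theta]$ we have $\ell_{v_1}>\lambda$, so $G^0_F(z;v_0)=H_\rho(z)>0$ there, with $G_F^0$ as in the proof of Lemma~\ref{lem_safe}. By uniform convergence, $v_0$ is also safe for small $\epsilon$. The safe set is a relatively open interval, so $\sigma$ exists.

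\emph{Step 3: the equilibria.} Note that $\kappa<\sigma/4<v_0/4$. We find the sign of $\Gamma$ on all of $[0,1]$.

$\bullet$ By \eqref{eq_P0}, $\Gamma(0)\ge v_0/2-\kappa>0$.

$\bullet$ If $0<y<v_0-\sigma$, then \eqref{eq_floor} gives $\Gamma(y)\ge v_0-y-\kappa>0$.

$\bullet$ If $y\in I$, then $\Gamma(y)=\rho-\kappa-y$.

$\bullet$ If $v_1+\sigma<y\le1$, then $v_1=\rho$, and $\Gamma(y)\le\rho-y<0$.

Finally, $y^\circ\in[v_1-\kappa,v_1]\subset I$. So $P(y^\circ)=1$ and $y^\circ$ is an NE, while $\Gamma>0$ to its left and $\Gamma<0$ to its right. This proves (a) and (b). \eop

\pf{Theorem \ref{thm_cost}}
(a) The last two inequalities follow from Theorem~\ref{thm_full}. If $H_\rho(z)>0$ for some $z\ge\theta$, then $v_0(\rF-\alpha_F)>\theta-\alpha_F$, so $(1-p)\rho>y^*$. This gives the first inequality. It remains to show that a fully AI game has $\rho':=\rho-\kappa\ge\rho^-$.

Let $y_1$ be an AI-NE of such a game. By \eqref{eq_P0}, $y_1>0$. By \eqref{eq_gain}, $y_1=\min\{1,\rho'\}=v_1(\rho')$.

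\noindent\underline{Claim:} $G_R(z;y_1)\le0$, that is, $s(z)\le\ell_{y_1}(z)$, for all $z\in[\delta,1/m]$.

Consider the urn functions at $y_1$. Since $\omega(1)>0$, we have $f_R(1)>0$. If $f_R(0)=0$, then $y_1=1$, $\omega(0)=0$ and $r_R(0)=0$. By \textbf{(N)}, $f_F(0)=0$, so a fake post never receives a fake tag, which contradicts AI. Thus $f_R(0)>0$. If $G_R(z;y_1)>0$ for some $z\in[\delta,1/m)$, then Lemma~\ref{lem_urn}(b) with $x=mz$ gives $\pi_R<1$, again a contradiction. Continuity covers $z=1/m$, and the claim follows.

Now put $y_0:=(1-p)\rho-\kappa$, so that $(1-p)\rho'=y_0+p\kappa$. If $y_0\le0$, then $\Gamma(0)\le0$ by \eqref{eq_P0}, and $0$ is an NE that is not AI. Hence $y_0>0$. If $y_0\ge1$, then $\rho'>1/(1-p)$, so $H_{\rho'}(\theta)>0$ and we are done.

Let $0<y_0<1$. Then $y_0<y_1$. By the claim, \eqref{eq_affine} and $\delta>\alpha_R$, we have $G_R(\cdot\,;y_0)<0$ on $[\delta,1/m]$. So $\pi_R=1$ at $y_0$. Suppose that also $G_F(\cdot\,;y_0)<0$ on $[\theta,1/m]$. Then Lemma~\ref{lem_urn}(a) gives $\pi_F=0$, so $P(y_0)=1-p$ and $\Gamma(y_0)=0$. This would make $y_0$ an NE that is not AI.

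Hence $G_F(z;y_0)\ge0$ for some $z\ge\theta$, and necessarily $z\le1$. Since $z>\delta$ and $\phi$ is non-decreasing, the claim gives
\[
y_0\big[\phi(\ell_{y_1}(z))-\alpha_F\big]\ge z-\alpha_F>0.
\]
Finally, $v_0(\rho')=\min\{1,y_0+p\kappa\}>y_0$. Therefore $H_{\rho'}(z)>0$, and $\rho'\ge\rho^-$.

(b) If $\phi$ is concave, then so is $H_\rho$. Since $\ell_{v_1}(\alpha_F)\ge\alpha_F$, \eqref{eq_phi} gives $H_\rho(\alpha_F)\ge v_0(\phi(\alpha_F)-\alpha_F)>0$. So if $H_\rho(z)>0$ for some $z\ge\theta$, then $H_\rho>0$ on $[\alpha_F,z]$. The sets defining $\rho^-$ and $\rho^+$ therefore both equal $\{\rho:H_\rho(\theta)>0\}$. The rest follows from (a) and Theorem~\ref{thm_full}. \eop

\pf{Corollary \ref{cor_poly}}
The first two statements follow from Theorems~\ref{thm_AI} and~\ref{thm_full}. For the third, we use Theorem~\ref{thm_cost}(b). Since $\rho/v_1=\max\{1,\rho\}$,
\[
\rho\big(D\ell_{v_1}(\theta)-\alpha_F\big)=\max\{A+B\rho,\ (A+B)\rho\}.
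\]
Also $A+B=D\theta-\alpha_F>\theta-\alpha_F$. So, for $\rho\le1/(1-p)$, the inequality $H_\rho(\theta)>0$ is equivalent to
\[
\rho>\rho_0\quad\mbox{and}\quad\big(A+B\rho>T\ \mbox{ or }\ \rho>\rho_1\big).
\]
For $\rho>1/(1-p)$, both this condition and $H_\rho(\theta)>0$ hold, as $\rho_0,\rho_1<1/(1-p)$. If $A+B\rho_0>T$, the infimum is $\rho_0$. Otherwise, for $\rho>\rho_0$, the inequality $A+B\rho>T$ is equivalent to $\rho>\rho_2$, and the formula follows. \eop

\pf{Theorem \ref{thm_finite}}
Action $0$ is again strictly dominated. Let $P_n(j)$ be the success probability when $j$ honest users choose action $2$ and the other $N-j$ choose action $1$. Write $y=j/N$. All estimates below are uniform in $j$.

\emph{Step 1: the tagging.} We show that the failure probability is $e^{-\Omega(n)}$ for a fake post if $y\in I$, and for a real post if $y\in[0,\max I]$. On these compact ranges, $G_F>0$ on $[0,\theta]$ and $G_R<0$ on $[\delta,1/m]$ respectively; the latter uses \eqref{eq_affine} and $\delta>\alpha_R$. So a single $h$ satisfies the hypotheses of Lemma~\ref{lem_path} for all the corresponding $f_u$, with $x=m\theta$ or $x=m\delta$. Let $\tau$ be the constant of that lemma.

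Given the types and tags of the first $i$ users, the next tag is fake w.p.
\[
q_i:=\alpha_u\hat\mu_{1,i}+r_u(\omega(\beta_{u,i}))\,\hat\mu_{2,i},
\]
where $\hat\mu_{1,i},\hat\mu_{2,i}$ are the fractions choosing actions $1,2$ among the last $n-i$ users. These users form a sample without replacement. By Hoeffding's inequality, except w.p.\ $4ne^{-\tau^3n/128}$, the two fractions are within $\tau/8$ of $\mu_1,\mu_2$ whenever $n-i\ge\tau n/4$. On that event,
\[
\sum_{i<n}|q_i-f_u(\beta_{u,i})|\le\frac{\tau n}4+\frac{\tau n}4.
\]
By Azuma's inequality, the martingale $k\beta_{u,k}-\sum_{i<k}q_i$ stays within $\tau n/2$ of zero, except w.p.\ $2e^{-\tau^2n/8}$. Outside these two exceptional events, $\max_{k\le n}|E_k|\le\tau n$, and Lemma~\ref{lem_path} gives success.

\emph{Step 2: the incentives.} For $0\le j<N$, let $C_e\,d(j)$ be the gain from choosing action $2$ instead of $1$ when $j$ other users choose action $2$. By \eqref{eq_util},
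\[
d(j)=\frac{(1+m\kappa)\rho P_n(j+1)}{y+1/N+\kappa}-\frac{m\kappa\rho P_n(j)}{y+\kappa}-1.
\]
This is bounded uniformly in $n$, and
\begin{align*}
(y+\kappa)d(j)={}&\rho P_n(j+1)-y-\kappa\\
&+m\kappa\rho\big(P_n(j+1)-P_n(j)\big)+O(1/n).
\end{align*}
We bound the right side using Step~1 and $\kappa(1+\rho)=\sigma/4$.

$\bullet$ If $y\le v_0-\sigma/2$, then $P_n(j+1)\ge1-p-o(1)$, and the right side is at least $\sigma/4-o(1)$.

$\bullet$ If $y\ge v_1+\sigma/2$, then $v_1=\rho$, and the right side is at most $-\sigma/4+o(1)$.

$\bullet$ Otherwise $j/N$ and $(j+1)/N$ lie in $I$ for large $n$, and the right side is $\rho-\kappa-y+o(1)$.

Put $\xi:=\sigma/8$, and recall that $y^\circ\in[v_1-\kappa,v_1]$. It follows that there is $d_0>0$ such that, for large $n$,
\begin{equation}\label{eq_sign}
\begin{aligned}
d(j)&\ge d_0&&\mbox{if }j/N\le y^\circ-\xi,\\
d(j)&\le-d_0&&\mbox{if }j/N\ge y^\circ+\xi.
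\end{aligned}
\end{equation}

\emph{Step 3: the equilibria.} Let $j^*$ be the least $j$ with $d(j)\le0$, or $N$ if there is none. In a profile with $j^*$ readers, no user gains by switching. So a pure NE exists.

Now take any NE. Let $J$ be the number of readers, a sum of independent indicators, and let $\bar y:=\mathbb E[J]/N$. For each user, the number of other readers differs from $J$ by at most one. If $\bar y<y^\circ-2\xi$, then Hoeffding's inequality and \eqref{eq_sign} show that every user strictly prefers action $2$, for large $n$. This forces $\bar y=1$, a contradiction. Similarly, $\bar y>y^\circ+2\xi$ forces $\bar y=0$.

Hence $|\bar y-y^\circ|\le2\xi$. Except w.p.\ $2e^{-2N\xi^2}$, we then have $|J/N-y^\circ|\le3\xi$, and so $J/N\in I$. Step~1 completes the proof. \eop

\end{document}
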